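# Optimistic Exploration Can Be Simulated Safely in High Dimensions under Squared Exponential Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional safe Bayesian optimization often tolerates unsafe trials, because strict safety is believed to make exploration prohibitively slow. We show that this belief fails asymptotically in a standard model. Let the objective and the constraint be independent squared exponential Gaussian processes, observed with Gaussian noise from a safe starting point, and let the dimension exceed a polylogarithmic threshold. Then any algorithm that samples from an optimistic estimate of the safe set can be simulated, with high probability, without a single unsafe query. The simulator reproduces the whole run, including the observations at unsafe points. It uses a slightly enlarged domain and polylogarithmically many queries per simulated query and per length scale travelled. Arbitrary algorithms can be simulated with overhead equal to the dimension times a subpolynomial factor. For Matérn constraints with $\nu>1$, logarithmically many coordinates that do not affect the objective make any unconstrained optimizer safe at logarithmic overhead. We also prove a nearly matching lower bound on the cost of safe travel.

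## 1 Introduction

Tuning a controller on a robot or a patient requires experiments, and some parameter settings are harmful. Safe Bayesian optimization (BO) models an unknown safety function with a Gaussian process (GP) and tests only parameters that are very likely to be safe [2, 3]. The usual methods grow a certified region outward from a known safe point, and they work best with few parameters.

Wei et al. [1] study musculoskeletal systems with thousands of parameters. They argue that conservative exploration is inefficient or infeasible at that scale. Their algorithm, HdSafeBO, therefore requires each query to be safe only with some probability $\alpha$, which may be below $1/2$. They bound the cumulative violation but give no optimality guarantee. Their work leaves a basic question open: *how much efficiency do the unsafe queries buy in high dimensions?*

In this paper, we show that under squared exponential priors they buy only a polylogarithmic factor, apart from the ability to jump long distances. We construct a simulator, **SafeSim**, which answers the queries of another algorithm using only safe queries. It compares with every algorithm at once, and its overhead involves no information gain.

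1. **Simulation** (Theorem 4.2 and Corollary 4.3). Suppose both functions have squared exponential priors and the dimension $D$ exceeds a polylogarithmic threshold. Optimistic algorithms can then be simulated at polylogarithmic cost per query and per unit distance. For arbitrary algorithms, the cost is $D$ times a subpolynomial factor.
2. **Redundancy** (Theorem 4.4). Suppose the objective is independent of the constraint and ignores logarithmically many coordinates. Then any unconstrained optimizer can be run safely at logarithmic cost per query and per unit distance. This also covers Matérn constraints with $\nu>1$.
3. **Limits** (Theorem 4.5 and Proposition 4.6). Travelling a large distance $L$ with risk $\delta$ needs order $L\log(1/\delta)$ queries, up to a squared logarithm of the budget. The simulation theorem fails in every fixed dimension, and it fails for Matérn kernels.

## 2 Related Work

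### 2.1 Safe Bayesian Optimization

SafeOpt [2] avoids violations and competes with the best point reachable from its seed. Its sample complexity depends on the information gain, for which standard bounds grow exponentially with dimension [17]. GoSafe [4] reaches other safe regions by using backup controllers. Li et al. [7] bound how far from the data a point can be certified safe, and use transfer learning to go further. Theorem 4.5 adds a quantitative cost for each unit of distance.

Optimistic methods accept violations instead. CONFIG [5] and doubly optimistic linear bandits [6] compete with the global constrained optimum. Like HdSafeBO, they have general violation bounds that grow at least as $\sqrt T$. We know of no earlier result that removes the violations of a general GP algorithm while preserving its output.

### 2.2 High-dimensional Bayesian Optimization

LineBO [8] searches along lines, SCBO [10] uses trust regions, and log-barrier methods [9] approach stationary points safely. Gradient-based local BO [11] converges with polynomial dependence on dimension [12]. Jing et al. [13] extend this to constraints, but allow infeasible evaluations.

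Our construction borrows several ideas. Using redundant degrees of freedom to climb a secondary criterion is classical in robotics [16]. We beat a union bound over the domain with a failure probability of $e^{-cD^2}$, as Subag [15] does for spin glasses. Percolation results for Gaussian fields [14] show that unbounded safe paths can exist, but do not find them from noisy safe samples. Random finite differences and Chebyshev interpolation [20] are standard tools.

## 3 Problem Formulation

We wish to maximize $f:\mathbb R^D\to\mathbb R$. A point $x$ is *safe* if $g(x)\ge0$. Distances are measured in length scales of $g$, and $\mathbb B(R)$ is the ball of radius $R$ about the origin. We use kernels of the form
$$k(x,x')=\mathbb E\exp(-\zeta|x-x'|^2/2).\tag{1}$$
Taking $\zeta=1$ gives the squared exponential (SE) kernel. Taking $\zeta=\nu/\Gamma$ with $\Gamma\sim\mathrm{Gamma}(\nu,1)$ gives the Matérn kernel.

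**Assumption 3.1.** The function $g$ is a centered GP with the SE kernel or a Matérn kernel with $\nu>1$. A query at $x$ returns $f(x)$ and $g(x)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The origin is a safe seed: we condition on $S=\{g(0)\ge\kappa\}$ for a fixed $\kappa\in(0,1]$.

Write $\mathbb P_S=\mathbb P(\cdot\mid S)$, and note that $\mathbb P(S)>1/7$. The simulation theorem needs a stronger assumption.

**Assumption 3.2.** The kernel of $g$ is SE, and $f$ is a centered GP with an SE kernel of any fixed variance and length scale. The joint law of $(f,g)$ is arbitrary.

An algorithm is *$\delta$-safe* if all its queries are safe with $\mathbb P_S$-probability at least $1-\delta$. It is *optimistic with parameter $\beta\ge0$* if each of its $T$ queries either lies in a predetermined set of at most $T$ points or satisfies
$$\mu_{t-1}(x_t)+\beta\sigma_{t-1}(x_t)\ge0.\tag{2}$$
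Here $\mu_t$ and $\sigma_t$ are the usual GP posterior mean and standard deviation of $g$. Step-wise safety at level $\alpha$ implies (2) with $\beta=\max\{0,\Phi^{-1}(1-\alpha)\}$. HdSafeBO is optimistic when it uses the correct kernel and an exactly isometric embedding.

The *transcript* of an algorithm lists its queries and observations. Its *travel* is $W=\sum_{t=1}^T|x_t-x_{t-1}|$, with $x_0=0$.

**Definition 3.3.** An algorithm *safely simulates* $\mathcal A$ *with error* $\delta$ if the two can be coupled, on the same $(f,g)$, so that with $\mathbb P_S$-probability at least $1-\delta$ it makes no unsafe query and outputs exactly the transcript of $\mathcal A$.

A simulator inherits every high-probability guarantee on the final output of $\mathcal A$, such as feasibility and simple regret. Throughout, $\delta\le1/2$. Constants $c,C>0$ depend only on $\sigma$, $\kappa$ and the kernel parameters, unless stated otherwise.

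## 4 Safe Simulation in High Dimensions

At a typical point, $g$ has size $1$ and its gradient has size $\sqrt D$, so a small move restores safety. Two difficulties remain. That move must be found without leaving the safe set, and an adaptive algorithm may request very atypical points.

### 4.1 Lifting a route into the safe set

We follow a route that may cross unsafe regions. At each waypoint $z$ we compute a small *lift* $v$ that makes $z+v$ safe, using probes around the previous lifted point.

Let $U$ be a subspace of dimension $n\ge3$, and let $\nabla_U$ be the gradient projected onto $U$. Write $M_\rho g(p)=\mathbb E_w\,g(p+\rho w)$, where $w$ is uniform on the unit sphere of $U$.

> **Algorithm 1: Lift$(y,z)$**
>
> **Input:** $U$, frame size $m<n$, step $s$, slope $\theta$, and probe radius $b\le s$ (by default $b=s$).
> 1. Draw a fresh uniformly random orthonormal frame $e_1,\dots,e_m$ in $U$.
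> 2. Query each point $y\pm be_j$ exactly $q=\lceil512\sigma^2/(b\theta)^2\rceil$ times. Let $Y_j^\pm$ be the average observations of $g$.
> 3. Set $\hat d_j=(Y_j^+-Y_j^-)/(2b)$ and return $v=\frac{s}{\sqrt m}\sum_j\operatorname{sign}(\hat d_j)e_j$.

**Proposition 4.1.** *There is an absolute constant $c_*\in(0,1)$ with the following property. Let $g$ be a fixed $C^1$ function and let $|y-z|\le2s$. Suppose that*
$$|\nabla_Ug(z)|\ge\theta\sqrt n,\qquad|\nabla_Ug(x)-\nabla_Ug(z)|\le c_*\theta\sqrt n\tag{3}$$
*for all $x\in(y+U)\cup(z+U)$ with $|x-z|\le3s$. Fix $\lambda\in(0,1]$ and $p\in z+U$ with $|p-z|\le s$. With probability at least $1-Ce^{-cm}$, the output of* Lift$(y,z)$ *satisfies*
$$g(p+\lambda v)\ge M_{\lambda s}g(p)+\lambda s\theta\sqrt m/8.$$

The gain grows with the number $m$ of probed directions, so the full gradient is never needed.

### 4.2 Simulating adaptive algorithms

SafeSim approaches each requested point along a fresh random ray. For the SE kernel, we prove that such a ray has large gradients and no deep additional dip in $g$, uniformly over all possible endpoints. The values at the endpoint are then recovered by interpolation from lifted points.

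The algorithm below uses $U=\mathbb R^D$. Its radius $r$, nodes $\lambda_l$ and $\rho_1<\rho_2<\cdots$, weights $a_l,a_i'$ and other parameters are specified in Appendix A.2.

> **Algorithm 2: SafeSim$(\mathcal A)$**
>
> Set the hub $o=0$ and $v(0)=\mathrm{Lift}(0,0)$. For $t=1,\dots,T$:
> 1. Receive $x_t$ from $\mathcal A$ and draw a uniform unit vector $w$.
> 2. Place waypoints at spacing at most $s$ on the route $o\to o+rw\to x_t+rw\to x_t+\rho_1w$. Include the corners and the points $z_i=x_t+\rho_iw$.
> 3. For consecutive waypoints $z^-,z$, set $v(z)=\mathrm{Lift}(z^-+v(z^-),z)$.
> 4. Query each point $z_i+\lambda_lv(z_i)$ exactly $q'$ times. Let $Y_{il}\in\mathbb R^2$ be the average observation.
> 5. Report $\sum_{i,l}a_i'a_lY_{il}$ to $\mathcal A$, adding independent Gaussian noise to bring the noise covariance up to $\sigma^2I$.
> 6. Set $o=x_t+rw$ and keep its lift.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold. Let $\mathcal A$ be any randomized adaptive algorithm making $T$ queries in $\mathbb B(R)$, where $R\ge1$. Put $\Lambda=\log(DTR/\delta)$.*

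*(a) Let $B\ge\Lambda^{3/2}$ and $D\ge CB^2\Lambda^{13}$. SafeSim safely simulates $\mathcal A$ with error at most $\delta+\mathbb P_S(\min_tg(x_t)<-B)$, where the probability refers to a run of $\mathcal A$. It makes at most*
$$CB^2\Lambda^{25}\,(T+W)\quad\text{queries.}$$

*(b) If $D\ge C\Lambda^{16}$, SafeSim safely simulates $\mathcal A$ with error at most $\delta$, however unsafe $\mathcal A$ is. It makes at most*
$$D\,e^{C\Lambda/\log\Lambda}\,(T+W)\quad\text{queries.}$$

*In both cases, $W\le2RT$ is the travel of the output transcript, and all queries lie in $\mathbb B(R+2\sqrt\Lambda+1)$.*

Optimistic algorithms may violate the constraint often, but with high probability they never violate it deeply. Part (a) therefore applies to them.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $f$ be independent of $g$ and let $\mathcal A$ be optimistic with $\beta\le\Lambda$. If $D\ge C\Lambda^{16}$, then $\mathcal A$ can be safely simulated with error $2\delta$ using at most $C\Lambda^{28}(T+W)$ queries.*

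For $R$ and $1/\delta$ polynomial in $D$, this covers horizons up to $T=\exp(cD^{1/16})$.

### 4.3 Safe optimization with redundant coordinates

An overactuated system may have directions that affect safety but not the task. Such directions give much smaller overhead and allow Matérn kernels.

**Theorem 4.4.** *Let Assumption 3.1 hold, and write $\mathbb R^D=\mathbb R^d\times U$. Let $f$ be any function that is independent of $g$ and depends only on the first $d$ coordinates. Let $\mathcal A$ make $T$ queries in $\mathbb R^d$, use only observations of $f$, and have travel at most a known number $W$. Put $\Lambda_0=\log((T+W)/\delta)$.*

*If $\dim U\ge C\Lambda_0$, there is a $\delta$-safe algorithm that answers every query $x_t$ of $\mathcal A$ by a query in $x_t+U$. It makes at most $C(T+W)\Lambda_0+C\Lambda_0^2$ queries.*

### 4.4 Limits of safe simulation

Safe travel has a cost in every dimension.

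**Theorem 4.5.** *Let Assumption 3.1 hold, with $f$ independent of $g$ and $\delta\le1/100$. Suppose a $\delta$-safe algorithm makes at most $N\ge2$ queries and, with $\mathbb P_S$-probability at least $1/2$, queries a point with first coordinate at least $L$. If $L\ge C\log^2N$, then*
$$N\ge\frac{cL\log(1/\delta)}{\log^2N}.$$

Take $L$ large, $e^{-L}\le\delta\le1/L$ and $D\ge C\log(1/\delta)$. Theorems 4.4 and 4.5 then show that safe travel over distance $L$ costs $L\log(1/\delta)$ queries, up to a factor $O(\log^2L)$.

Theorem 4.2(a) needs a growing dimension, and it does not extend to Matérn kernels.

**Proposition 4.6.** *Let Assumption 3.1 hold, with $f$ independent of $g$. Let $\mathcal A$ query a fixed unit vector $T$ times. There is a constant $\delta_0>0$ such that every safe simulator of $\mathcal A$ with error $\delta_0$ and at most $N$ queries satisfies the following.*

*(a) For the SE kernel in fixed dimension $D$, we have $N\ge cT\exp(c_D\sqrt{\log T})$ for all large $T$.*

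*(b) For a Matérn kernel in any dimension, we have $N\ge cT\exp(cT^{1/\nu}/D)$ for $T\ge C$.*

## 5 Conclusion

Under SE priors in sufficiently high dimension, step-wise probabilistic safety can be upgraded to safety of the whole run without changing the optimizer's output. The cost is polylogarithmic per query and per unit distance. For SE and Matérn constraints, redundant coordinates allow safe travel at nearly optimal cost. Directions that dimension reduction would discard can therefore be useful for safety.

**Limitations.** The exponents and constants in Theorem 4.2 are large. It is an asymptotic result that gives no useful bound at the dimensions of current experiments, and we report no experiments. We assume one constraint and a correctly specified prior that varies in every direction used for lifting. SafeSim queries outside the original domain. Its auxiliary queries may have low objective values, so it does not preserve cumulative regret. Whether optimistic algorithms can be simulated cheaply under Matérn priors remains open, since the algorithm in Proposition 4.6 is a fixed design that does not use rule (2).

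## Appendix A: Theoretical Analysis

We use three standard facts.

**(F1) Concentration of frames** [18, Ch. 5]. Let $E$ be a uniform orthonormal $m$-frame in $\mathbb R^n$, with $m<n$ and $n\ge3$. If $F$ is $\ell$-Lipschitz in Frobenius norm, then $|F(E)-\mathbb EF|\le C\ell u/\sqrt n$ with probability at least $1-2e^{-u^2}$. The case $m=1$ is the sphere.

**(F2) Gaussian suprema** (Dudley and Borell–TIS [19]). Let $X$ be a centered continuous Gaussian process on a subset of a ball of radius $R'\ge1$ in $\mathbb R^n$. Suppose that $\operatorname{Var}X_t\le1$ and $\|X_t-X_{t'}\|_{L^2}\le\ell|t-t'|^\gamma$. Then $\sup|X|\le C_\gamma\sqrt{n\log(2+\ell R')}$ with probability at least $1-e^{-n}$.

**(F3) Chebyshev interpolation** [20]. Let $\lambda_l=\sin^2((2l-1)\pi/4K)$ for $1\le l\le K$. These nodes lie in $[1/(4K^2),1]$. A polynomial of degree below $K$ that is bounded by $1$ at the nodes is bounded by $K$ on $[0,1]$, and hence by $K6^K$ at $-1$. So the Lagrange weights for evaluation at $0$ and at $-1$ have $\ell_1$-norm at most $K$ and $K6^K$, respectively. The interpolation error of a function $\varphi$ at $\lambda$ is at most $\sup|\varphi^{(K)}|\prod_l|\lambda-\lambda_l|/K!$.

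### A.1 Proof of Proposition 4.1

Let $G_j=e_j\cdot\nabla g(z)$ and $\bar\theta=|\nabla_Ug(z)|/\sqrt n\ge\theta$. As a function of the frame, $\|G\|_1$ has mean at least $\sqrt{2/\pi}\,m\bar\theta$ and Lipschitz constant $\bar\theta\sqrt{mn}$. By (F1), $\|G\|_1\ge\theta m/2$ except with probability $2e^{-cm}$.

Let $d_j=(g(y+be_j)-g(y-be_j))/(2b)$. For fixed $\epsilon\in\{\pm1\}^m$, the function $\sum_j\epsilon_j(d_j-G_j)$ is odd in the frame, so its mean is zero. Its gradient in $e_j$ is
$$\epsilon_j\left[\tfrac12\nabla_Ug(y+be_j)+\tfrac12\nabla_Ug(y-be_j)-\nabla_Ug(z)\right].$$
By (3), this has norm at most $c_*\theta\sqrt n$ whenever $|e_j|\le1$. The function is therefore $c_*\theta\sqrt{mn}$-Lipschitz.

Apply (F1) with $u=\sqrt m$ and take a union bound over $\epsilon$. For small $c_*$, we get $\|d-G\|_1\le\theta m/16$ except with probability $2(2/e)^m$.

The errors $\hat d_j-d_j$ are independent centered Gaussians with standard deviation at most $\theta/32$. Hence $\|\hat d-d\|_1\le\theta m/16$ except with probability $e^{-m/2}$. On these events,
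$$v\cdot\nabla g(z)\ge\frac s{\sqrt m}\left(\|G\|_1-2\|\hat d-G\|_1\right)\ge\frac{s\theta\sqrt m}4.\tag{4}$$

For fixed $\epsilon$, the vector $w=m^{-1/2}\sum_j\epsilon_je_j$ is uniform on the unit sphere of $U$. The function
$$w\mapsto g(p+\lambda sw)-\lambda s\,w\cdot\nabla g(z)$$
has mean $M_{\lambda s}g(p)$ and Lipschitz constant at most $\lambda sc_*\theta\sqrt n$. By (F1), it is within $\lambda s\theta\sqrt m/8$ of its mean for all $2^m$ sign vectors, except with probability $2(2/e)^m$. Take $\epsilon=\operatorname{sign}\hat d$ and apply (4). ∎

### A.2 Proof of Theorem 4.2

In both parts $D\ge C\Lambda^{16}$. Since $\Lambda\ge\log D$, we may assume that $\Lambda$ exceeds any given constant. Put
$$r=\sqrt\Lambda,\qquad R_1=R+2r+1,\qquad R_2=R_1+r.$$
We first prove properties that hold at all points simultaneously. These are what allow $\mathcal A$ to be adaptive.

**Lemma A.1.** *There is $A=C\sqrt\Lambda$ such that the following hold with $\mathbb P$-probability at least $1-\delta/100$.*

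*(R1) On $\mathbb B(R_2)$, the quantities $|g|$, $|\nabla g|$ and $\|\nabla^2g\|_{\rm op}$ are at most $A\sqrt D$. Also $|\partial_u^jg|,|\partial_u^jf|\le D(Cj)^{j/2}$ there, for all unit vectors $u$ and $1\le j\le D$.*

*(R2) For $p\in\mathbb B(R_1)$ and $0\le\rho\le r$, we have $|M_\rho g(p)-e^{-\rho^2/2}g(p)|\le A$.*

*(R3) For $p\in\mathbb B(R_1)$ and $D^{-1/2}\le\rho\le r$, a uniform unit vector $w$ satisfies $|\nabla g(p+\rho w)|\ge\min(\rho,1)\sqrt D/8$ with probability at least $1/4$.*

*Proof.* **(R1).** The spectral measure of $g$ is standard Gaussian, so $\operatorname{Var}\partial_u^jg(x)=(2j-1)!!\le(2j)^j$. Hölder's inequality in the spectral representation shows that $(x,u)\mapsto(2j)^{-j/2}\partial_u^jg(x)$ is $Cj$-Lipschitz in $L^2$. By (F2), its supremum is at most $C\sqrt{D\Lambda}$ except with probability $e^{-D}$. The same argument applies to $g$ itself and, after rescaling, to $f$. Take a union bound over $j$.

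**(R2).** Let $w,w'$ be independent uniform unit vectors. We have $\operatorname{Cov}(M_\rho g(p),g(p))=e^{-\rho^2/2}$. Since $\rho^4\le D$, it follows that
$$\operatorname{Var}\left(M_\rho g(p)-e^{-\rho^2/2}g(p)\right)=e^{-\rho^2}\left(\mathbb Ee^{\rho^2w\cdot w'}-1\right)\le e^{-\rho^2}\left(e^{\rho^4/(2D)}-1\right)\le\frac1D.$$
The pairs $(p,\rho)$ have a $D^{-2}$-net of size $e^{CD\Lambda}$. A Gaussian union bound gives the bound $C\sqrt\Lambda$ on the net, except with probability $e^{-D}$. By (R1), leaving the net changes the quantity by at most $1$.

**(R3).** Fix $(p,\rho)$. Call $w$ *flat* if $|\nabla g(p+\rho w)|<\min(\rho,1)\sqrt D/4$. Take an orthonormal basis $w_1,\dots,w_D$, let $n'=\lfloor D/2\rfloor$, and let $V=\operatorname{span}(w_{n'+1},\dots,w_D)$.

If $x-x'\perp V$, then $\operatorname{Cov}(\nabla_Vg(x),\nabla_Vg(x'))=k(x,x')I_V$. Consequently, for $i\le n'$,
$$\nabla_Vg(p+\rho w_i)=e^{-\rho^2/2}\nabla_Vg(p)+\sqrt{1-e^{-\rho^2}}\,\xi_i,$$
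where the $\xi_i$ are independent standard Gaussian vectors in $V$, independent of $\nabla_Vg(p)$.

The flatness threshold is at most $\frac12\sqrt{(1-e^{-\rho^2})\dim V}$. Condition on $\nabla_Vg(p)$. By Anderson's inequality and the chi-square lower tail, each projected gradient is below the threshold with probability at most $e^{-cD}$, independently over $i$. Thus at least half of $w_1,\dots,w_{n'}$ are flat with probability at most $2^{n'}e^{-cDn'/2}\le e^{-c'D^2}$.

Now choose the basis uniformly at random. If more than $3/4$ of the sphere is flat for a given $g$, Markov's inequality shows that at least half of $w_1,\dots,w_{n'}$ are flat with probability at least $1/2$. Such functions $g$ therefore have probability at most $2e^{-c'D^2}$.

This survives a union bound over a $D^{-2}$-net of size $e^{CD\Lambda}$. By (R1), leaving the net changes the gradient and the threshold by at most $1/8\le\min(\rho,1)\sqrt D/8$ in total. ∎

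Fix $(f,g)$ satisfying Lemma A.1. Both $g(p+\rho w)$ and $|\nabla g(p+\rho w)|$ are $\rho A\sqrt D$-Lipschitz in $w$. Apply (F1) with $u=2\sqrt\Lambda$. For fixed $p\in\mathbb B(R_1)$ and fixed $\rho$, each of the following holds except with probability $2e^{-4\Lambda}$:
$$g(p+\rho w)\ge e^{-\rho^2/2}g(p)-H_0\qquad(0\le\rho\le r),\tag{5}$$
$$|\nabla g(p+\rho w)|\ge\min(\rho,1)\sqrt D/16\qquad(D^{-1/2}\le\rho\le r).\tag{6}$$
Here $H_0=C\Lambda^{3/2}\ge A$. Inequality (5) uses (R2). For (6), the deviation in (F1) is at most $C\min(\rho,1)\Lambda^{3/2}$. By (R3), the mean is at least $\min(\rho,1)\sqrt D/8$ minus this deviation.

**Parameters.** In part (b), set $B=\max(\Lambda^{3/2},\sqrt D/\Lambda^7)$. In both parts, set
$$K=\lceil\Lambda\rceil,\quad\eta=\frac1{4K^2},\quad\theta=\frac\eta{16},\quad s=\frac{c_*\theta}{3A},\quad H=B+5H_0,\quad m=\left\lceil\left(\frac{8H}{\eta s\theta}\right)^2\right\rceil.$$
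Then $\Lambda^2\le m\le CB^2\Lambda^{13}<D$ and $q\le C\Lambda^9$.

Let $\lambda_l,a_l$ be the $K$ nodes of (F3) and their weights for evaluation at $0$. The outer nodes depend on the part.

- In (a), take $\rho_i=\lambda_i$ and $a_i'=a_i$.
- In (b), let $\lambda_i',a_i'$ be the $K'=\lceil12\Lambda/\log\Lambda\rceil$ nodes of (F3) and their weights for evaluation at $-1$. Take $\rho_i=\rho_*(1+\lambda_i')$, where $\rho_*=4\sqrt{\log\Lambda}$.

In both parts, $\eta\le\rho_i\le r$. Finally, let $q'=\lceil\|a\|_1^2\|a'\|_1^2\rceil$. The weighted sum in line 5 then has noise variance at most $\sigma^2$, so that line is well defined.

**Step 1: the transcript.** Apply (F3) to $\lambda\mapsto g(z_i+\lambda v(z_i))$. By (R1),
$$\Big|\sum_la_l\,g(z_i+\lambda_lv(z_i))-g(z_i)\Big|\le D(C/\sqrt K)^K\le e^{-10\Lambda}.$$
In (a), the same bound holds for $|\sum_ia_i'g(z_i)-g(x_t)|$. In (b), this outer error is at most
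$$D\left(C\rho_*/\sqrt{K'}\right)^{K'}\le D\Lambda^{-K'/3}\le e^{-3\Lambda}.$$
Since $\|a'\|_1\le e^\Lambda$, the total bias is at most $2e^{-3\Lambda}$. The same holds for $f$.

Condition on the history through line 3. The reported pair is then Gaussian with covariance $\sigma^2I$, and is within total variation $Ce^{-3\Lambda}$ of a true observation at $x_t$. Coupling round by round makes the two transcripts equal except with probability $CTe^{-3\Lambda}\le\delta/10$.

**Step 2: the seed.** Under $\mathbb P$, we have $|\nabla g(0)|\ge\sqrt D/16$ except with probability $e^{-cD}$. Given the first frame, each difference $g(\pm se_j)-g(0)$ is centered Gaussian with variance at most $s^2$. On $S$, the first probes are therefore safe outside an event of $\mathbb P$-probability $2me^{-\kappa^2/(2s^2)}$. These two probabilities sum to at most $\delta/100$.

**Step 3: the waypoints.** In (a), consider only rounds with $g(x_t)\ge-B$. Each waypoint has the form $p+\rho w$, where $(p,\rho)$ is determined before $w$ is drawn. Suppose (5) and (6) hold at every waypoint where they apply. We claim that every waypoint satisfies
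$$g(z)\ge-B-3H_0,\qquad|\nabla g(z)|\ge\theta\sqrt D.\tag{7}$$

- *Middle leg.* Here $\rho=r$ and $e^{-r^2/2}\le D^{-1/2}$. By (R1), (5) and (6), we get $g(z)\ge-2H_0$ and $|\nabla g(z)|\ge\sqrt D/16$. Every hub, including the seed, satisfies these two bounds.
- *First leg.* The base point is a hub, so (5) gives $g(z)\ge-3H_0$. For $\rho\ge\eta$, the gradient bound follows from (6). For $\rho<\eta$, (R1) gives $|\nabla g(z)|\ge(1/16-\eta A)\sqrt D\ge\theta\sqrt D$.
- *Last leg.* Here $\rho\ge\eta$, so (6) applies. Also $e^{-\rho^2/2}g(x_t)\ge-B$. In (a) this is the assumption on the round. In (b) it follows from $e^{-\rho_*^2/2}A\sqrt D=\Lambda^{-8}A\sqrt D\le B$. Now apply (5).

By (7), (R1) and the choice of $s$, condition (3) holds in every call to Lift.

**Step 4: the queries.** After the first call, every query has the form $p+\lambda v(z)$ for a waypoint $z$ whose lift is already known. There are two cases.

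- An evaluation in line 4 has $p=z$ and $\lambda\ge\eta$.
- A probe has $\lambda=1$ and $p=z\pm se'$, where $e'$ belongs to a later frame.

The later frame is independent of everything drawn before it. We may therefore condition on it when applying Proposition 4.1 to $v(z)$.

By (7), and by (5) applied to $\pm e'$, we have $g(p)\ge-B-4H_0$. Then (R2) gives $M_{\lambda s}g(p)\ge-H$. Proposition 4.1 yields
$$g(p+\lambda v(z))\ge-H+\eta s\theta\sqrt m/8\ge0.$$

**Step 5: probability and cost.** Round $t$ has at most $C\Lambda^3(1+|x_t-x_{t-1}|)$ waypoints. Steps 3 and 4 thus use at most $TRD^2$ events, each failing with probability at most $Ce^{-4\Lambda}$. Their total failure probability is at most $\delta/10$.

Conditioning on $S$ multiplies the failure probabilities of Lemma A.1 and Step 2 by at most $7$. Together with Step 1, the total is below $\delta$. In (a), we add the probability that the coupled run of $\mathcal A$ has some $g(x_t)<-B$.

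Each call to Lift uses $2mq$ queries, so all calls together use at most $Cm\Lambda^{12}(T+W)$. Line 4 uses at most $C\Lambda^6$ queries per round in (a), and at most $e^{C\Lambda/\log\Lambda}$ in (b). Substitute $m\le CB^2\Lambda^{13}$ in (a) and $m<D$ in (b). Finally, every query is within $2s$ of a waypoint, so it lies in $\mathbb B(R_1)$. ∎

### A.3 Proof of Corollary 4.3

Under $\mathbb P$, given the history, $g(x_t)$ is Gaussian with mean $\mu_{t-1}(x_t)$ and standard deviation $\sigma_{t-1}(x_t)\le1$. If (2) holds, then $g(x_t)<-\beta-u$ has conditional probability at most $e^{-u^2/2}$. The same bound holds for each predetermined point.

Take $u=\sqrt{2\log(14T/\delta)}$. A union bound gives $\mathbb P_S(\min_tg(x_t)<-\beta-u)\le\delta$. Since $\beta+u\le\Lambda^{3/2}$, Theorem 4.2(a) applies with $B=\Lambda^{3/2}$. ∎

### A.4 Proof of Theorem 4.4

Let $n=\dim U$ and $\theta=1/2$. Follow the polygon $0,x_1,\dots,x_T$ with waypoints at spacing at most a constant $s$, including all its vertices. Use Lift in the subspace $U$, and answer $x_t$ by a fresh query at $x_t+v(x_t)$.

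Since $f(x_t+v)=f(x_t)$, the run of $\mathcal A$ is unchanged and is independent of $g$. Condition on this run. There are then at most $C(T+W)$ fixed waypoints.

The spectral variable of (1) is $\sqrt\zeta$ times a standard Gaussian vector. Choose $\gamma\in(0,1]$ with $\mathbb E\zeta^{1+\gamma}<\infty$, which is possible because $\nu>1$. Using $|e^{it}-1|\le2|t|^\gamma$, we get, uniformly in $D$ and in unit vectors $u$,
$$\|\partial_ug(x)-\partial_ug(x')\|_{L^2}\le C|x-x'|^\gamma.$$

For consecutive waypoints, $y+U=z^-+U$ is a fixed set. Apply (F2) to the process $u\cdot(\nabla g(x)-\nabla g(z))/(Cs^\gamma)$, with $u\in U$ a unit vector and $x$ as in (3). Its index set has dimension at most $2n+1$. Except with probability $e^{-n}$,
$$\sup_x|\nabla_Ug(x)-\nabla_Ug(z)|\le Cs^\gamma\sqrt{n\log(2/s)}.$$
Fix $s$ so small that this is at most $c_*\theta\sqrt n$. The vector $\nabla_Ug(z)$ is isotropic Gaussian with coordinate variance $\mathbb E\zeta\ge1$. Thus (3) holds at each waypoint except with probability $Ce^{-cn}$.

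Put $h=C\sqrt{\Lambda_0}$ and $m=\lceil(16h/s)^2\rceil<n$. As in Step 4 above, each query after the first call is $p+v(z)$, with $p=z$ or $p=z\pm se'$. This point $p$ is independent of $g$. Hence $M_sg(p)$ is centered Gaussian with variance at most $1$, and is at least $-h$ except with probability $e^{-h^2/2}$. Proposition 4.1 then gives
$$g(p+v(z))\ge-h+s\sqrt m/16\ge0.$$

In the first call, Lift$(0,0)$, use $b=\min\{s,\kappa/(h\sqrt{\mathbb E\zeta})\}$. Each probe falls more than $\kappa$ below $g(0)$ with probability at most $e^{-h^2/2}$.

The total failure probability is at most $C(T+W)me^{-ch^2}$, which is below $\delta/7$ when the constant in $h$ is large. The first call costs $C\Lambda_0^2$ queries, and each later call costs $C\Lambda_0$. ∎

### A.5 Proof of Theorem 4.5

A safe query can reveal much only where the posterior mean is already large. We show that this limits how quickly information can spread.

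**Representation.** In $L^2(\mathrm{law}(\zeta)\otimes dy)$, define
$$\phi_x(\zeta,y)=(2\zeta/\pi)^{D/4}e^{-\zeta|x-y|^2},\qquad\psi_x=\phi_x-k(x,0)\phi_0.$$
Then $\langle\phi_x,\phi_{x'}\rangle=k(x,x')$. We may write $g(x)=g(0)k(x,0)+\langle\xi,\psi_x\rangle$, where $\xi$ is white noise independent of $g(0)$.

Work under $\mathbb P_S$. Include $g(0)$, $f$, the noise on $f$ and the algorithm's randomness in the initial $\sigma$-field. After $t$ queries, $\xi$ has a Gaussian posterior with some mean $w_t$ and covariance
$$\Sigma_t=\Big(I+\sigma^{-2}\sum_{i\le t}\psi_{x_i}\psi_{x_i}^*\Big)^{-1}.$$
In this proof, $\mu_t$ and $\sigma_t$ refer to this posterior.

Put $h=\Phi^{-1}(1-10\delta)$, so that $h\ge1$ and $h^2\ge c\log(1/\delta)$. Halt the algorithm before any query with $\mu_{t-1}(x_t)<h\sigma_{t-1}(x_t)$. Such a query is unsafe with conditional probability above $10\delta$, so halting has probability at most $1/10$. The halted algorithm reaches $L$ with probability at least $2/5$, and all its queries satisfy
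$$\sigma_{t-1}(x_t)\le\mu_{t-1}(x_t)/h.\tag{8}$$

**An information inequality.** For any fixed orthogonal projection $P$ and any stopping time $\tau\le N$,
$$\mathbb E\|Pw_\tau\|^2=\mathbb E\operatorname{tr}P(I-\Sigma_\tau)P\le\sigma^{-2}\,\mathbb E\sum_{t\le\tau}\min\{\sigma_{t-1}^2(x_t),\|P\psi_{x_t}\|^2\}.\tag{9}$$
The equality holds because $w_t$ is a martingale whose increments have conditional covariance $\Sigma_{t-1}-\Sigma_t$. It also gives $\mathbb E\|w_\tau\|^2\le N$.

For the inequality, let $Q_t=P\Sigma_t^{-1}P$ on the range of $P$. Since $P\Sigma_tP\succeq Q_t^{-1}$, the determinant identity used in [17] gives
$$\operatorname{tr}P(I-\Sigma_t)P\le\log\det Q_t\le\sigma^{-2}\sum_{i\le t}\langle P\psi_{x_i},Q_{i-1}^{-1}P\psi_{x_i}\rangle.$$
Each inner product equals $\sup_{u\in\operatorname{ran}P}\{2\langle u,\psi_{x_i}\rangle-\langle u,\Sigma_{i-1}^{-1}u\rangle\}$. This is at most both terms of the minimum in (9).

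**Locality.** Let $x^{(1)}$ denote the first coordinate, and let $P_b$ be multiplication by $\mathbf 1\{y^{(1)}\ge b\}$. The mass of $\phi_x^2$ on $\{|y^{(1)}-x^{(1)}|>\Delta\}$ is at most $2\,\mathbb Ee^{-2\zeta\Delta^2}\le Ce^{-c\Delta}$.

Put $\varepsilon=c_1N^{-2}$ for a small constant $c_1$. Choose $\Delta=C\log N$ so that, for all $b\ge\Delta$:

- if $x^{(1)}\le b-\Delta$, then $\|P_b\psi_x\|^2\le\varepsilon$;
- if $x^{(1)}\ge b+\Delta$, then $\|(I-P_b)\psi_x\|^2\le\varepsilon$ and $k(x,0)^2\le\varepsilon$.

In the second case,
$$\mu_t(x)^2\le3X_b(t),\qquad X_b(t):=\|P_bw_t\|^2+\varepsilon\|w_t\|^2+\varepsilon g(0)^2.\tag{10}$$
The process $X_b$ is a nonnegative submartingale.

**Crossing one slab.** Let $J=\lceil\log_2(1/\varepsilon)\rceil$, $b_0\ge\Delta$ and $b_j=b_0+2j\Delta$. Consider the slab $b_0\le x^{(1)}<b_J+\Delta$, and put $n_0=\sigma^2h^2/6$.

Let $\tau$ be the time just before the first query that lies beyond the slab or would raise the number of queries in it above $n_0$. If there is no such query, let $\tau$ be the final time. Put $E_j=\mathbb E\|P_{b_j}w_\tau\|^2$.

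Apply (9) with $P=P_{b_j}$ and $j\ge1$. Queries with $x^{(1)}\le b_j-\Delta$ contribute at most $N\varepsilon/\sigma^2$. There are at most $n_0$ other queries up to time $\tau$. By (8) and (10), each contributes at most $3X_{b_{j-1}}(t-1)/(\sigma^2h^2)$. Optional stopping, applied just before each of these queries, gives
$$E_j\le\frac{3n_0}{\sigma^2h^2}\,\mathbb EX_{b_{j-1}}(\tau)+\frac{N\varepsilon}{\sigma^2}\le\frac12E_{j-1}+CN\varepsilon.$$
Since $E_0\le N$, it follows that $E_J\le CN\varepsilon$.

By Markov's inequality and the equality in (9), both $X_{b_J}(\tau)$ and $\operatorname{tr}P_{b_J}(I-\Sigma_\tau)P_{b_J}$ are at most $1/100$, except with probability $CN\varepsilon$. On that event, every $x$ beyond the slab has $\mu_\tau(x)<1/5$ and
$$\sigma_\tau(x)\ge\|\Sigma_\tau^{1/2}P_{b_J}\psi_x\|-\sqrt\varepsilon\ge\sqrt{0.99(1-2\varepsilon)}-\sqrt\varepsilon>1/2.$$
By (8), no such point can be queried next. The algorithm therefore passes the slab with at most $n_0$ queries inside it with probability at most $CN\varepsilon$.

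**Summing over slabs.** There are $M\ge cL/\log^2N$ disjoint slabs between $\Delta$ and $L$. Take a union bound over $\min(M,N+1)$ of them. For small $c_1$, the exceptional probability is below $2/5$. With positive probability, each of these slabs thus contains more than $n_0$ queries. This forces $M\le N$ and $N\ge Mn_0$. ∎

### A.6 Proof of Proposition 4.6

Let $x_*$ be the queried point, and let $O$ be the ball of radius $r_0=c/\sqrt D$ about it. The event $\{g(0)\ge\kappa+1,\ g(x_*)\le-2\}$ has some probability $2p_0>0$ that does not depend on $D$. By Sudakov–Fernique, $\mathbb E\sup_O(g-g(x_*))\le Cr_0\sqrt D$. For small $c$, the event
$$G=\{g(0)\ge\kappa+1,\ g\le-1\text{ on }O\}$$
therefore has probability at least $p_0$.

Let $\Delta=C\sigma/\sqrt T$, with $C$ so large that an average of $T$ noise terms has magnitude at least $\Delta/2$ with probability at most $p_0/16$. Set $\delta_0=p_0/16$. Suppose that $\psi$ lies in the reproducing kernel Hilbert space of $k$ and satisfies
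$$\psi(x_*)=\Delta,\qquad\|\psi\|_k\le p_0/4,\qquad|\psi|\le\varepsilon\text{ outside }O.$$
We claim that $N\ge\sigma^2/(4\varepsilon^2)$.

Halt the simulator before any query in $O$. Let $\pi(g)$ be the probability, given $g$, that it finishes and that its reported safety observations average to strictly within $\Delta/2$ of $g(x_*)$. With $G'=\{g(0)\ge\kappa,\ g<0\text{ on }O\}$, safe simulation implies
$$\mathbb E[\mathbf 1_{G'}(1-\pi(g))]\le p_0/8.$$

We have $\sup|\psi|\le\|\psi\|_k<1$, so on $G$ both $g$ and $g+\psi$ lie in $G'$. By the Cameron–Martin theorem, their laws differ by at most $\|\psi\|_k$ in total variation. Therefore
$$\mathbb E[\mathbf 1_G(2-\pi(g)-\pi(g+\psi))]\le p_0/2.$$
The two success events are disjoint, so Pinsker's inequality gives $\pi(g)+\pi(g+\psi)\le1+\sqrt N\varepsilon/\sigma$. The claim follows. It remains to construct $\psi$.

**(a)** Put $\omega=\sqrt{(\log T)/D}$ and $l=\lfloor\omega r_0/(e\sqrt D)\rfloor$, which is at least $1$ for large $T$. With $\operatorname{sinc}u=(\sin u)/u$, define
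$$\psi(x)=\Delta\prod_{j=1}^D\operatorname{sinc}\big(\omega(x-x_*)_j/l\big)^l.$$
Its Fourier transform is supported in $[-\omega,\omega]^D$, so
$$\|\psi\|_k^2\le C_De^{D\omega^2/2}\|\psi\|_{L^2}^2\le C_D'T^{-1/2}.$$
Outside $O$, some coordinate of $x-x_*$ has magnitude at least $r_0/\sqrt D$. Hence $|\psi|\le\Delta e^{-l}$ there, and the claim gives $N\ge cTe^{2l}$.

**(b)** For $Z\ge1$, define
$$\psi(x)=\Delta\,\mathbb E\big[e^{-\zeta|x-x_*|^2/2}\mid\zeta\ge Z\big].$$
The part of the mixture (1) with $\zeta\ge Z$ is dominated by $k$ as a positive semidefinite kernel. Hence $\|\psi\|_k^2\le\Delta^2/\mathbb P(\zeta\ge Z)\le C\Delta^2Z^\nu$. Taking $Z=cT^{1/\nu}$ meets the norm condition. Outside $O$ we have $|\psi|\le\Delta e^{-Zr_0^2/2}$, so the claim gives $N\ge cTe^{Zr_0^2}$. ∎
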